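# Uplifting Bandits on an Observation Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an uplifting bandit, the reward is the sum of $m$ payoffs, and each of $K$ actions changes at most $L$ of them. When the affected variables are unknown, existing algorithms read all $m$ payoffs in every round. We ask how many need to be read. For a learner that inspects $d$ payoffs of its choice per round, and any horizon $T\ge Km/d$, we show that the minimax regret is, up to universal constants,
$$\min\Big\{LT,\ \sqrt{KT\Big(L^2\log\frac{em}{L}+\frac{Lm}{d}\min\Big\{\log(eL),\frac mL\Big\}\Big)}\Big\}.$$
Thus about $m/L$ payoffs per round are as good as all $m$, and for $L\ll m$ one well-chosen payoff is worth more than the reward itself. Arbitrary linear summaries save at most a logarithmic factor, while fresh random samples can be polynomially worse.

## 1 Introduction

A bandit learner can often reduce its regret by looking at the components of its reward. In the uplifting bandits of Hsieh, Kasiviswanathan and Kveton (2022), the reward is a sum of $m$ arbitrarily correlated payoffs, of which an action affects at most $L$. They show that the effective noise level is $m$ when only the reward is seen, and roughly $L$ when all payoffs are seen. They note that one aggregate suffices if the affected variables are known, and they use the whole payoff vector otherwise.

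Reading that vector can be the expensive part of the problem.

**(a) Marketing.** Total sales are reported for free, but following an individual customer may require a paid panel membership.

**(b) System tuning.** The total load of a fleet is cheap to record, but only a few machines can be profiled at once.

We therefore let the learner choose $d$ variables to observe in each round. A random sample sees each variable in a fraction $d/m$ of the rounds, which suggests a noise level of $L\sqrt{m/d}$. The correct level is only about $L+\sqrt{Lm/d}$.

**Our Contributions.** We determine the minimax regret for every $K,m,L,d$ and every $T\ge Km/d$, including all logarithmic factors. The upper bound (Theorem 1) uses a panel of variables that is thinned at random, at a rate that depends on the uplift observed so far. It needs neither the baseline nor the reward. The lower bound (Theorem 2) holds even when both are given. It shows that the factor $\log L$ is a real cost of not knowing the sizes of the individual uplifts. Two further lower bounds cover other kinds of feedback (Table 1).

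| Feedback per round | Affected variables known | Regret$/\sqrt{KT}$ |
|---|---|---|
| Reward only | No | $m$ |
| All payoffs (Hsieh et al., 2022) | No | $L$ |
| One chosen payoff (Section 3) | Yes | $L$ |
| **$d$ chosen payoffs (Theorems 1, 2)** | **No** | $L+\sqrt{Lm/d}$ |
| $d$ chosen linear statistics (Proposition 2) | No | $L+\sqrt{Lm/d}$ |
| $d$ random payoffs, $L\le\sqrt m$ (Proposition 3) | No | at least $L\sqrt{m/d}$ |

*Table 1: Worst-case regret for large $T$, omitting constants and logarithms.*

**Organization.** Section 2 gives the model. Sections 3 and 4 treat known and unknown affected variables. Section 5 states the lower bounds, and Section 6 discusses related work. The appendices contain the proofs.

## 2 Problem Description

There are $K\ge2$ actions and $m$ variables. The learner knows $K,m,T$ and $L,d\in\{1,\dots,m\}$. Taking action $a$ produces a fresh payoff vector $y\in\mathbb R^m$ from a fixed distribution with mean $\mu^a$. The reward is $\sum_i y(i)$, with mean $r^a$.

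**(I) Sparse Uplifts.** There is a baseline $\mu^0$ such that every $\mu^a-\mu^0$ is *admissible*: it has at most $L$ nonzero entries, all in $[-1,1]$. Its support $\mathcal V^a$ is the set of affected variables. Some bound on the entries is needed for the minimax regret to be finite.

**(II) Observation Budget.** In round $t$ the learner chooses an action $a_t$ and a set $O_t$ of at most $d$ variables. It then sees $(y_t(i))_{i\in O_t}$ and the reward.

**Noise.** Each $y(i)-\mu^a(i)$ is 1-sub-Gaussian. Payoffs within a round may be arbitrarily dependent.

**Regret.** Let $\Delta^a=\max_b r^b-r^a\le2L$ and $\mathrm{Reg}_T=\sum_{t\le T}\Delta^{a_t}$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. Throughout,
$$\lambda=\log\frac{em}L,\qquad \ell=\min\Big\{\log(eL),\frac mL\Big\},\qquad H=L^2\lambda+\frac{Lm\ell}{d}.$$

**Comparisons.** Since the baseline is unknown, we compare actions in pairs. A comparison routine has *price* $h$ if, for all actions $a,b$ and every accuracy $\alpha\in(0,L]$:

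- it takes only $a$ and $b$, for at most $h/\alpha^2$ rounds in expectation;
- it estimates $r^a-r^b$ with mean squared error at most $\alpha^2$.

Our routines proceed in *steps*. A step takes $a$ and then $b$ with the same observation set. It reveals the corresponding entries of $x$, half the difference of the two payoff vectors. The mean $\theta=(\mu^a-\mu^b)/2$ lies in $[-1,1]^m$ and has at most $2L$ nonzero entries, and each $x(i)-\theta_i$ is 1-sub-Gaussian. After rescaling $\alpha$, a price $O(h)$ follows from estimating $\Theta=\sum_i\theta_i$ with mean squared error $O(\alpha^2)$ in $O(h/\alpha^2)$ expected steps.

## 3 Case of Known Affected Variables

A weighted sum of uplifts can be estimated with one observation per round.

**Lemma 1.** *Let $w\in\mathbb R_+^m$ and $W=\sum_iw_i>0$. In each of $n$ steps, observe one variable $i$ drawn with probability $w_i/W$, and record $Wx(i)$. The average of the records has mean $\langle w,\theta\rangle$ and variance at most $2W^2/n$.*

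*Proof.* The records are independent with mean $\langle w,\theta\rangle$, and $\mathbb E\,x(i)^2\le2$. ∎

Taking $w$ to be the indicator of $\mathcal V^a\cup\mathcal V^b$ gives a routine of price $O(L^2)$. The next algorithm turns any routine into a bandit policy. In it, a *comparison* is the median of three independent runs of the routine.

> **Algorithm 1 (Knockout elimination).** *Input:* a routine of price $h$.
>
> Let $\alpha_k=4^k\sqrt{Kh/T}$. If $\alpha_0>L$, act arbitrarily. Otherwise let $k_0$ be the largest $k$ with $\alpha_k\le L$, and make all actions active. For $k=k_0,\dots,0$:
>
> 1. List each active action once or twice, so that the length of the list is a power of two.
> 2. In stage $j=1,2,\dots$, pair up the list, compare each pair at accuracy $(3/4)^j\alpha_k$, and keep the apparent winners. Call the last remaining action $b_k$.
> 3. Compare every other active action $a$ with $b_k$ at accuracy $\alpha_k$. Deactivate $a$ if the estimate of $r^a-r^{b_k}$ is below $-2^k\alpha_k$.
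>
> Take $b_0$ in all remaining rounds.

**Proposition 1.** *Algorithm 1 satisfies $\mathbb E[\mathrm{Reg}_T]\lesssim\min\{LT,\sqrt{KTh}\}$.*

With known affected variables, $d=1$ therefore gives regret $O(L\sqrt{KT})$. A larger budget is needed only to find the variables.

## 4 Case of Unknown Affected Variables

We look for random weights with $\mathbb E W\lesssim L$ and $\langle w,\theta\rangle\approx\Theta$, and then apply Lemma 1. Most affected variables may receive weight zero, provided that the others are weighted up to represent them.

The following informal calculation explains the design. Keeping an uplift of size $z$ with probability $q$ and weight $1/q$ adds variance about $z^2/q$. There are $O(L)$ uplifts, so $q\approx Lz^2/\alpha^2$ is enough. A variable that still looks unaffected after $n$ samples has $z^2$ of order at most $1/n$, and need only survive with probability $L/(n\alpha^2)$. Each doubling of $n$ then costs $mL/\alpha^2$ observations in total. About $\log L$ doublings matter, from $n=L/\alpha^2$ to $n=L^2/\alpha^2$.

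Formally, let $\varepsilon=\alpha/L$ and $B=1/(L\varepsilon^2)=L/\alpha^2$. Let $N$ be the smallest power of two with $N\ge\lambda/\varepsilon^2$, and set
$$c_n=\sqrt{\frac{2(\lambda+\log(N/n))}{n}},\qquad G(u)=B\min\{u,\ u^2/\varepsilon^2\}.$$

> **Algorithm 2 (Thinned panel).** *Input:* two actions and an accuracy $\alpha$.
>
> *Phase I.* Each variable $i$ draws an independent $U_i$ uniform on $[0,1]$, and sets $w_i=0$ and $q_i=\min\{1,G(1)\}$. It then runs the following loop for $n=1,2,4,\dots,N$.
>
> 1. If $U_i>q_i$, *drop* $i$ and exit.
> 2. Wait until $i$ has been observed $n$ times. Let $\bar x_n$ be the mean of these samples.
> 3. If $|\bar x_n|>2c_n$, *flag* $i$, set $w_i=1/q_i$, and exit.
> 4. Set $q_i\leftarrow\min\{q_i,G(\bar x_n^2+1/n)\}$.
>
> Each step observes the $d$ waiting variables of smallest index, or all of them if fewer are waiting.
>
> *Phase II.* Return the estimate of Lemma 1 with $\lceil LW/\alpha^2\rceil$ steps, or $0$ if $W=0$.

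We use Algorithm 2 when $m\ge L\log(eL)$. In the remaining, nearly dense case we use a fresh sample corrected by a fixed control panel (Appendix A.3).

**Theorem 1.** *For all $m,L,d$ there is a comparison routine of price $O(H)$ that uses neither the rewards, the baseline, nor the sets $\mathcal V^a$. With this routine, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Reg}_T]\lesssim\min\{LT,\sqrt{KTH}\}.$$

The weights are dependent for two reasons. The noise is correlated, and dropping one variable changes the rounds in which the others are observed. The proof handles both by comparing the run with one in which two given variables cannot be dropped.

## 5 Lower Bounds

Each bound below says that every algorithm has at least the stated expected regret on some instance. These instances have a known zero baseline and the same Gaussian noise law for the baseline and all actions. They therefore also meet the original definition of uplifting bandits, under which unaffected variables keep their joint distribution.

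**Theorem 2.** *If $T\ge Km/d$, the worst-case regret is $\gtrsim\min\{LT,\sqrt{KTH}\}$.*

The condition says that the total budget allows one look at each action–variable pair. For $T\ge Km$ we have $KH\lesssim L^2T$, so the minimax regret is $\asymp\sqrt{KTH}$ for every $d$. Hence, **the full-observation rate is attainable if and only if**
$$d\gtrsim\frac mL\cdot\frac{\ell}{\lambda}.$$
If $L=m^\gamma$ for a fixed $\gamma\in(0,1)$, this threshold has order $m/L$. At $d=1$ the regret is $\asymp\sqrt{KTLm\ell}$, compared with $m\sqrt{KT}$ for reward-only feedback at large $T$.

The proof of Theorem 2 spreads the uplifts over order $\log L$ magnitudes and hides a slight excess of positive signs at each. Only a $1/\log L$ share of the affected variables has any given magnitude, which makes every depth of sampling less informative.

Richer summaries, such as totals over customer segments, save at most a factor $\sqrt\ell$.

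**Proposition 2.** *Suppose that each round reveals the reward and $d$ linear functions of $y_t$ chosen by the learner. For all $T$, the worst-case regret is*
$$\gtrsim\min\big\{LT,\sqrt{KT(L^2\lambda+Lm/d)}\big\}.$$

The ability to return to the same variables matters much more.

**Proposition 3.** *Suppose that $O_t$ is an independent uniformly random $d$-set, drawn after $a_t$ is chosen. If $L\le\sqrt m$ and $T\ge Km/d$, the worst-case regret is $\gtrsim L\sqrt{KTm/d}$.*

## 6 Related Work

Hsieh et al. (2022) treat reward-only feedback and $d=m$. We know of no earlier analysis of the budgets in between. Observation budgets also appear in prediction with limited advice (Seldin et al., 2014) and in learning from few attributes (Cesa-Bianchi et al., 2011), where the observed objects are experts or features.

**Adaptive Sensing.** Discarding unpromising coordinates in stages goes back at least to distilled sensing (Haupt et al., 2011). The closest result is that of Castro (2014). With $Q$ independent unit-noise measurements, an $L$-sparse signal becomes detectable at amplitude about $\sqrt{m/(LQ)}$, and restricting attention to about $m/L$ random coordinates nearly achieves this. That is the detection analogue of our term $Lm/d$. Proposition 2 applies the same averaging argument to blocks of variables. Ranking actions requires estimating a signed sum with no minimum amplitude, under correlated noise, and Theorem 2 shows that this costs an additional factor $\ell$.

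**Functional Estimation.** Collier et al. (2017) found the minimax risk for the sum of a fully observed sparse vector in independent Gaussian noise. Our term $L^2\lambda$ comes from similar thresholding. Lee and Valiant (2021) adaptively estimate the fraction of positive coins when a known gap separates the two types. They abandon negative coins early, and they reduce fully adaptive lower bounds to a single coin. We use a reduction of that kind in Appendix B.4.

**Algorithmic Ingredients.** Inverse-probability weights are due to Horvitz and Thompson (1952). Random precision levels appear in precision sampling (Andoni et al., 2011) and randomized multilevel estimation (Rhee and Glynn, 2015). Our scheduling bound is the argument of Graham (1966), and the tournament follows Falahatgar et al. (2017).

## 7 Concluding Remarks

An uplifting bandit needs to observe only about a $1/L$ fraction of its variables, provided that it chooses them. Our bounds leave a factor of at most $\sqrt\ell$ open for $T<Km/d$ and for general linear feedback. We have not optimized constants or run experiments.

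## A Proofs of the Upper Bounds

We use that the mean $\bar\xi$ of $n$ independent 1-sub-Gaussian variables satisfies $\mathbb P(|\bar\xi|>z)\le2e^{-nz^2/2}$, $\mathbb E\bar\xi^2\le1/n$ and $\mathbb E\bar\xi^4\lesssim1/n^2$.

### A.1 From Comparisons to Regret: Proof of Proposition 1

The regret is always at most $2LT$, so assume $\alpha_0\le L$. Let all levels run to completion, even beyond round $T$. The regret is at most that of all comparisons plus $T\Delta^{b_0}$.

Given the past, a comparison of $a$ and $b$ at accuracy $\alpha$ has expected regret at most $3h(\Delta^a+\Delta^b)/\alpha^2$. Its error $\zeta$ satisfies
$$\mathbb E|\zeta|\le3\alpha,\qquad \mathbb P(|\zeta|>z)\le3(\alpha/z)^4.$$
The second bound holds because two of the three runs must err by more than $z$.

Let $g_k$ and $s_k$ be the minimum and the sum of the active gaps at the start of level $k$. Then $g_{k_0}=0$ and $s_{k_0}\le2LK\le8K\alpha_{k_0}$.

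**The Tournament.** The gap of a match winner is at most the smaller of the two gaps plus $|\zeta|$. So stage $j$ raises the minimum gap and the average gap of the list by at most $3(3/4)^j\alpha_k$ each, in expectation. Consequently
$$\mathbb E[\Delta^{b_k}-g_k]\le9\alpha_k. \tag{1}$$
Also, the gaps entering stage $j$ have expected sum at most $2^{1-j}(2\mathbb Es_k+18K\alpha_k)$. Since $\sum_j2^{-j}(16/9)^j<\infty$, the expected regret of level $k$, including line 3, is
$$\lesssim \frac h{\alpha_k^2}\big(\mathbb Es_k+K\,\mathbb Eg_k+K\alpha_k\big). \tag{2}$$

**The Elimination.** Given the tournament, a fixed best active action is deactivated with probability at most $3\cdot16^{-k}$, and $b_k$ always stays. By (1),
$$\mathbb Eg_{k-1}\le\mathbb Eg_k+27\cdot16^{-k}\alpha_k=\mathbb Eg_k+27\cdot4^{-k}\alpha_0 .$$
Thus $\mathbb Eg_k\lesssim\alpha_0$ for all $k$. Every survivor of level $k$ satisfies $\Delta^a\le\Delta^{b_k}+2^k\alpha_k+|\zeta|$, where $\zeta$ is the error of its comparison. Hence $\mathbb Es_k\lesssim K2^k\alpha_k$ for all $k$.

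The bound (2) is therefore $\lesssim2^{-k}Kh/\alpha_0$, and (1) gives $\mathbb E\Delta^{b_0}\lesssim\alpha_0$. The total is $\lesssim Kh/\alpha_0+T\alpha_0=2\sqrt{KTh}$. ∎

### A.2 Proof of Theorem 1 when $m\ge L\log(eL)$

Here $\ell=\log(eL)$. Since $\varepsilon\le1$ and $\lambda/\varepsilon^2\le N<2\lambda/\varepsilon^2$, we have $G(1)=B$, $c_n\ge c_N\ge\varepsilon$ and $c_N\le\sqrt2\,\varepsilon$. Sums and maxima over $n$ range over $1,2,4,\dots,N$. Write $u_n=\bar x_n^2+1/n$.

Whether a variable is observed in a step is decided before that step's payoffs are drawn. So, given all the $U_j$, the successive samples of any one variable $i$ are i.i.d. copies of $x(i)$. We extend this sequence by independent copies after $i$ exits.

**One Variable.** Consider the run with $U_i$ replaced by $0$, so that $i$ cannot be dropped. Let $D_i$ indicate that $i$ is flagged, let $q_i^\circ$ be the final value of $q_i$, and let $p_i=\mathbb ED_i$. The law of $(D_i,q_i^\circ)$ depends only on that of $x(i)$. We claim that
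$$p_i\le4e^{-\lambda}\quad\text{if }|\theta_i|\le\varepsilon, \tag{3}$$
$$\theta_i^2(1-p_i)\lesssim\varepsilon^2, \tag{4}$$
$$\theta_i^2\,\mathbb E[D_i(1/q_i^\circ-1)]\lesssim L\varepsilon^2. \tag{5}$$

For (3), a flag requires $|\bar x_n-\theta_i|>c_n$ for some $n$. This has probability at most $\sum_n2e^{-\lambda}n/N\le4e^{-\lambda}$.

Claim (4) is clear if $|\theta_i|\le4c_N$. Otherwise $D_i=0$ implies $|\bar x_N-\theta_i|>|\theta_i|/2$, and $2\theta_i^2e^{-N\theta_i^2/8}\lesssim1/N\le\varepsilon^2$.

For (5), let $Y=\max\{1,\max_n1/u_n\}\le N$. By the definition of $G$,
$$1/q_i^\circ-1\le L\varepsilon^2(Y+\varepsilon^2Y^2).$$
If $|\theta_i|\le\varepsilon$, then (3) bounds the left side of (5) by $L\varepsilon^2\cdot4e^{-\lambda}(2\lambda+4\lambda^2)\lesssim L\varepsilon^2$. Suppose $|\theta_i|>\varepsilon$. We always have $1/u_n\le n$, and $1/u_n\le4/\theta_i^2$ unless $|\bar x_n-\theta_i|>|\theta_i|/2$. So for $p=1,2$,
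$$\mathbb EY^p\le(4/\theta_i^2)^p+\sum_n2n^pe^{-n\theta_i^2/8}\lesssim|\theta_i|^{-2p}.$$
The left side of (5) is then $\lesssim L\varepsilon^2(1+\varepsilon^2/\theta_i^2)\le2L\varepsilon^2$.

**Two Variables.** Fix $i\ne j$. Couple the actual run with the run in which $U_i=U_j=0$, using the same vector $x$ in each step and the same remaining uniforms. Let $D_i,D_j,q_i^\circ,q_j^\circ$ now refer to this second run. They are jointly independent of $(U_i,U_j)$, and each pair $(D_i,q_i^\circ)$, $(D_j,q_j^\circ)$ has the law considered above.

The two runs coincide until $i$ or $j$ is dropped, and the thresholds $q$ never increase. Hence both variables are flagged in the actual run exactly when
$$D_i=D_j=1,\qquad U_i\le q_i^\circ,\qquad U_j\le q_j^\circ.$$
In that case $w_iw_j=1/(q_i^\circ q_j^\circ)$. Integrating over $(U_i,U_j)$ gives $\mathbb E[w_iw_j]=\mathbb E[D_iD_j]$. The same argument for one variable gives $\mathbb Ew_i=p_i$ and $\mathbb Ew_i^2=\mathbb E[D_i/q_i^\circ]$. Therefore
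$$\mathbb E(w_i-1)^2=\mathbb E[D_i(1/q_i^\circ-1)]+1-p_i,$$
$$0\le\mathbb E[(w_i-1)(w_j-1)]=\mathbb P(D_i=D_j=0)\le\sqrt{(1-p_i)(1-p_j)}.$$
Using (4), (5) and the sparsity of $\theta$,
$$\mathbb E(\langle w,\theta\rangle-\Theta)^2\le\sum_i\theta_i^2\,\mathbb E[D_i(1/q_i^\circ-1)]+\Big(\sum_i|\theta_i|\sqrt{1-p_i}\Big)^2\lesssim L^2\varepsilon^2=\alpha^2 .$$

By (3), $\mathbb EW\le2L+4me^{-\lambda}\le4L$. So Phase II adds at most $\mathbb E[2W\alpha^2/L]\le8\alpha^2$ to the mean squared error, and lasts $O(L^2/\alpha^2)$ steps in expectation.

**Duration of Phase I.** The number $\tau_i$ of samples of variable $i$ satisfies
$$\mathbb E\tau_i\le B+\sum_nn\,\mathbb E\big[\min\{1,G(u_n)\}\,\mathbf 1\{|\bar x_n|\le2c_n\}\big].$$
If $\theta_i=0$, then $\mathbb Eu_n\le2/n$ and $\mathbb Eu_n^2\lesssim1/n^2$, so the term of index $n$ is $\lesssim\min\{n,B,B/(n\varepsilon^2)\}$. The ranges $n\le B$ and $n>1/\varepsilon^2=LB$ each contribute $O(B)$. At most $1+\log_2L$ terms lie between them. Hence $\mathbb E\tau_i\lesssim B\ell$.

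For arbitrary $\theta_i$, the event $|\bar x_n|\le2c_n$ implies $u_n\le5c_n^2$. The term of index $n$ is then at most $\min\{n,10B(\lambda+\log(N/n))\}$. For $n>B$ we have $N/n\le2\lambda L$, so there are $O(\lambda+\ell)$ such terms, each of size $O(B(\lambda+\ell))$. Hence $\mathbb E\tau_i\lesssim B(\lambda+\ell)^2$.

Since $L\lambda^2\lesssim m$ and $L\ell\le m$,
$$\mathbb E\sum_i\tau_i\lesssim B(m\ell+L\lambda^2+L\ell^2)\lesssim\frac{Lm\ell}{\alpha^2}.$$
At most $\sum_i\tau_i/d$ steps observe $d$ variables. Once fewer than $d$ are waiting, all of them are observed in every step, so at most $N\le2L^2\lambda/\alpha^2$ steps remain. The expected duration is thus $O(H/\alpha^2)$. The price is $O(H)$, and Proposition 1 gives the regret bound. ∎

### A.3 Proof of Theorem 1 when $m<L\log(eL)$

Here $H=L^2\lambda+m^2/d$. We use $n=\lceil H/\alpha^2\rceil$ steps. If $d=1$, apply Lemma 1 with all weights equal to one.

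Otherwise let $k=\lfloor d/2\rfloor$. Draw independent lists $P,F_1,\dots,F_n$, each of $k$ i.i.d. uniform variables. Step $t$ observes $P$ and $F_t$. Let $\bar x=\frac1n\sum_tx_t$ and $\psi_i=\operatorname{sign}(\bar x(i))\big(|\bar x(i)|-\sqrt{8\lambda/n}\big)_+$, and return
$$\hat\Theta=\frac m{kn}\sum_{t=1}^n\sum_{i\in F_t}x_t(i)+\frac mk\sum_{i\in P}(\psi_i-\bar x(i)).$$
Given all the payoffs, $\hat\Theta$ has mean $\sum_i\psi_i$ and variance at most
$$\frac mk\Big(\frac1{n^2}\sum_t\|x_t\|_2^2+\|\psi-\bar x\|_2^2\Big).$$
We have $(\psi_i-\bar x(i))^2\le\min\{\bar x(i)^2,8\lambda/n\}$ and $L\lambda\le m$. So this variance has expectation at most $\frac m{kn}(3m+16L\lambda)\lesssim\frac{m^2}{dn}$.

For every $i$, $\mathbb E(\psi_i-\theta_i)^2\lesssim\lambda/n$. If $\theta_i=0$, Cauchy–Schwarz gives $\mathbb E\psi_i^2\le(2e^{-4\lambda}\,\mathbb E\bar x(i)^4)^{1/2}\lesssim e^{-2\lambda}/n$. By Minkowski's inequality,
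$$\mathbb E\Big(\sum_i\psi_i-\Theta\Big)^2\lesssim\frac{(L\sqrt\lambda+me^{-\lambda})^2}n\lesssim\frac{L^2\lambda}n .$$
The mean squared error is $\lesssim H/n\le\alpha^2$, so the price is again $O(H)$. ∎

## B Proofs of the Lower Bounds

In this appendix $\theta$ is the uplift vector of one action, $\Theta=\sum_i\theta_i$, and $n=\lfloor T/K\rfloor$. We use the standard inequalities $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and $\mathrm{KL}\le\chi^2$.

### B.1 Reduction to One Action

Fix a noise law and a feedback model. A *test* is a randomized adaptive procedure that plays a single action $n$ times, where $\theta$ is drawn once from a prior.

**Lemma 2.** *Let $0<\Delta\le2L$. Let $\Pi_0,\Pi_1$ be priors on admissible vectors, with $\Theta\le\Delta/4$ under $\Pi_0$ and $\Theta\ge3\Delta/4$ under $\Pi_1$. Suppose that the two transcript laws of every test are within total variation $1/2$. Then the worst-case regret is at least $\Delta T/32$.*

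*Proof.* Give action 1 a fixed admissible uplift with sum $\Delta/2$, and draw the others independently from $\Pi_0$. Let $N^a$ count the plays of $a$. If $\mathbb P(N^a>n)\ge1/4$ for all $a\ge2$, the expected regret is at least $(K-1)(n+1)\Delta/16\ge\Delta T/32$.

Otherwise $\mathbb P(N^a\le n)>3/4$ for some $a\ge2$. A test can decide this event by simulating the other actions. So it still has probability at least $1/4$ when action $a$ is drawn from $\Pi_1$. All other actions then have gap at least $\Delta/4$, and the expected regret is at least $(T-n)\Delta/16\ge\Delta T/32$. ∎

### B.2 Linear Statistics: Proof of Proposition 2

Form $J=\lfloor m/L\rfloor$ disjoint blocks of $L$ variables. Variables in a block share one $\mathcal N(0,1)$ noise, blocks are independent, and leftover variables are zero. Under $\Pi_0$, $\theta=0$. Under $\Pi_1$, $\theta$ equals $\varepsilon\le1$ on a uniformly random block and zero elsewhere. Take $\Delta=L\varepsilon$.

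Even with full observation, the $\chi^2$ divergence of the mixture from the null is $(e^{n\varepsilon^2}-1)/J$. So $\mathrm{TV}\le1/2$ if $n\varepsilon^2\le\log(1+J)$.

Next, play $t$ reveals an orthogonal projection $R_t$, of rank at most $d+1$, of the vector of $J$ block values. Let $P_0$ be the null law of the transcript and $P_j$ its law when block $j$ is raised. By convexity and the chain rule,
$$\mathrm{KL}\Big(P_0\,\Big\|\,\frac1J\sum_jP_j\Big)\le\frac{\varepsilon^2}{2J}\,\mathbb E_0\sum_{t,j}\|R_te_j\|^2\le\frac{n\varepsilon^2(d+1)}{2J}.$$
So $\mathrm{TV}\le1/2$ also if $n\varepsilon^2\le J/(d+1)$. Apply Lemma 2 with
$$\varepsilon^2=\min\Big\{1,\ \frac KT\max\Big\{\log(1+J),\frac J{d+1}\Big\}\Big\},$$
and use $\log(1+J)\gtrsim\lambda$ and $J\ge m/(2L)$. ∎

### B.3 Hiding the Reward

From now on $d\le m/2$ and $y=\theta+Z\mathbf 1+\xi$, where $Z,\xi_1,\dots,\xi_m$ are i.i.d. $\mathcal N(0,2)$. Halving all payoffs makes the noise 1-sub-Gaussian and only halves the regret. A *query* to variable $i$ returns $\theta_i$ plus fresh $\mathcal N(0,1)$ noise.

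**Lemma 3.** *Every test can be simulated, without knowing $\theta$, by querying each observed variable once per play. For each $\theta$, the simulated and true transcripts are within total variation $|\Theta|\sqrt{nd}/m$.*

*Proof.* We may assume that every observation set $O$ has size $d$. The feedback is equivalent to $y_O$ together with the average unobserved payoff,
$$\frac{\Theta-\sum_{i\in O}\theta_i}{m-d}+Z+\bar\xi,\qquad\bar\xi\sim\mathcal N\Big(0,\frac2{m-d}\Big).$$
Define surrogate feedback by deleting $\Theta$ from this expression. Given $y_O$, the average is Gaussian with variance at least $\operatorname{Var}(Z\mid y_O)=2/(d+1)$. The KL divergence per play is thus at most $\frac{\Theta^2(d+1)}{4(m-d)^2}\le\frac{2d\Theta^2}{m^2}$. The chain rule and Pinsker's inequality give the stated distance.

It remains to simulate the surrogate. It has the form $M\theta_O+Z\mathbf 1+\mathcal N(0,\Gamma)$, where $M$ is $I_d$ with the extra row $-\mathbf 1^\top/(m-d)$ and $\Gamma=\operatorname{diag}(2,\dots,2,\frac2{m-d})$. Since $d\le m-d$,
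$$M^\top\Gamma^{-1}M=\frac12I+\frac{\mathbf 1\mathbf 1^\top}{2(m-d)}\preceq I,$$
which is equivalent to $MM^\top\preceq\Gamma$. Apply $M$ to the $d$ query answers and add independent noise $Z\mathbf 1+\mathcal N(0,\Gamma-MM^\top)$. ∎

### B.4 Uplifts at Many Scales: Proof of Theorem 2

Let $L_0$ be a large universal constant. If $L<L_0$ or $d>m/2$, then $H\lesssim L^2\lambda+Lm/d$ and Proposition 2 suffices. Assume neither holds. For a small universal $c>0$, set
$$\rho=\frac L{2m},\qquad\kappa=\frac{\log L}4,\qquad\varepsilon^2=\frac{cKm\ell}{LdT},\qquad\Delta=\frac{L\varepsilon}2 .$$
Let $\nu$ have density $1/(2\kappa|z|)$ on $2\varepsilon\le|z|\le2\varepsilon L^{1/4}$, and define
$$\pi_0=(1-\rho)\delta_0+\rho\,\nu(dz),\qquad\pi_1=(1-\rho)\delta_0+\rho\,(1+\varepsilon/z)\,\nu(dz).$$
As $\nu$ is symmetric and $|\varepsilon/z|\le1/2$, both are probability measures. Their means are $0$ and $\rho\varepsilon$.

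We represent the query answers for a variable with uplift $z$ as the unit increments of a Brownian motion $S$ with drift $z$, whose law is $\mathbb P_z$.

**Lemma 4.** *Let $\tau$ be a bounded stopping time, and let $Q_b$ be the law of the path stopped at $\tau$ when $z\sim\pi_b$. Then*
$$\mathrm{KL}(Q_0\|Q_1)\lesssim\rho\varepsilon^2(\rho+1/\kappa)\,\mathbb E_{Q_0}\tau .$$

*Proof.* Let $\Lambda_z=\exp(zS_\tau-z^2\tau/2)$. The density of $Q_b$ with respect to the driftless law is $f_b=\int\Lambda_z\,d\pi_b$. Thus
$$f_1\ge\frac12,\qquad f_1\ge\frac\rho2\int\Lambda_z\,d\nu,\qquad f_1-f_0=\rho\varepsilon\int\frac{\Lambda_z}z\,d\nu .$$
Split the last integral at $|zS_\tau|=1$. On $|zS_\tau|\le1$, symmetry replaces the integrand by $e^{-z^2\tau/2}\sinh(zS_\tau)/z$, which has modulus at most $\sinh(1)|S_\tau|$. For this part use the first lower bound on $f_1$. For the other part use Cauchy–Schwarz and the second. This gives
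$$\frac{(f_1-f_0)^2}{f_1}\le6\rho^2\varepsilon^2S_\tau^2+4\rho\varepsilon^2\int z^{-2}\Lambda_z\mathbf 1\{|zS_\tau|>1\}\,d\nu .$$
Take the driftless expectation $\mathbb E_0$ and use $\mathbb E_0S_\tau^2=\mathbb E_0\tau$:
$$\mathrm{KL}(Q_0\|Q_1)\le6\rho^2\varepsilon^2\,\mathbb E_0\tau+4\rho\varepsilon^2\int z^{-2}\,\mathbb P_z(|zS_\tau|>1)\,d\nu . \tag{6}$$

Fix $z$, and let $\sigma$ be the first time at which $|zS_t|=1$. The likelihood ratio at time $\sigma$ is at most $e$, so
$$\mathbb P_z(|zS_\tau|>1)\le\mathbb P_z(\sigma\le\tau)\le e\,\mathbb P_0(\sigma\le\tau).$$
Let $\tau'=\min\{\tau,z^{-2}\}$. The Burkholder–Davis–Gundy inequality states that $\mathbb E_0\sup_{t\le\tau'}S_t^4\lesssim\mathbb E_0\tau'^2$. With Markov's inequality, it gives
$$\mathbb P_0(\sigma\le\tau)\le\mathbb P_0(\tau>z^{-2})+\mathbb P_0(\sigma\le\tau')\lesssim z^4\,\mathbb E_0\tau'^2 .$$
The integral in (6) is therefore
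$$\lesssim\frac1\kappa\,\mathbb E_0\int_0^\infty z\min\{\tau,z^{-2}\}^2\,dz=\frac{\mathbb E_0\tau}\kappa .$$
Finally, $\mathbb E_0\tau\le2\,\mathbb E_{Q_0}\tau$, because $\pi_0$ puts mass at least $1/2$ at zero. ∎

**All Variables.** Consider a procedure making $nd$ adaptive queries, $\tau_i$ of them to variable $i$. Under the priors $\pi_0^{\otimes m}$ and $\pi_1^{\otimes m}$, the likelihood ratio of its transcript is the product over $i$ of $f_0/f_1$, evaluated at the stopped path of $i$.

Condition on the procedure's random seed and on the entire paths of all variables other than $i$. These are independent of path $i$, and given them $\tau_i$ is a bounded stopping time of that path. Lemma 4 then bounds the conditional expectation of the $i$-th log-ratio under $\pi_0^{\otimes m}$. Summing over $i$ and using $\rho+1/\kappa\lesssim1/\ell$,
$$\mathrm{KL}\lesssim\rho\varepsilon^2nd/\ell\lesssim c. \tag{7}$$

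**Admissibility.** Since $T\ge Km/d$, all entries satisfy $\theta_i^2\le4\varepsilon^2\sqrt L\le4c\log(eL)/\sqrt L\le1$. Under the two product priors, $\Theta$ has mean $0$ and $\Delta$ respectively, and variance at most $2\varepsilon^2L^{3/2}$. The support size has mean $L/2$ and variance at most $L/2$. By Chebyshev's inequality, the event
$$|\Theta-\mathbb E\Theta|\le\Delta/4\quad\text{and}\quad|\operatorname{supp}\theta|\le L$$
fails with probability at most $128/\sqrt L+2/L\le1/20$. Let $\Pi_b$ be $\pi_b^{\otimes m}$ conditioned on this event.

**Conclusion.** Under either $\Pi_b$ we have $|\Theta|\le L\varepsilon$, so the error in Lemma 3 is at most $\sqrt{c\ell L/m}\le\sqrt c$. Removing the conditioning changes each simulated law by at most $1/20$. By (7), the two transcript laws of any test are within $2\sqrt c+1/10+O(\sqrt c)\le1/2$ for small $c$. Lemma 2 gives regret $\gtrsim\Delta T\asymp\sqrt{KTLm\ell/d}$. Together with Proposition 2, this proves the theorem. ∎

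### B.5 Fresh Samples: Proof of Proposition 3

A learner that chooses its observations can imitate random ones, and $L\sqrt{KTm/d}\le LT$. So Proposition 2 covers the cases $L<L_0$ and $d>m/2$.

Otherwise let $\rho=L/(2m)$, $\varepsilon^2=cKm/(dT)\le c$ and $\Delta=L\varepsilon/2$. Take $\Pi_0=\delta_0$. Let $\Pi_1$ be $((1-\rho)\delta_0+\rho\delta_\varepsilon)^{\otimes m}$ conditioned on the support size being within $L/8$ of $L/2$. This event fails with probability at most $32/L\le1/20$.

The error in Lemma 3 is at most $L\sqrt{c/m}\le\sqrt c$. In the query experiment, the observation sets are independent of the data, and each $\tau_i$ is $\mathrm{Binomial}(n,d/m)$. Given these sets and under the unconditioned prior, the variables are independent, and variable $i$ has $\chi^2$ divergence $\rho^2(e^{\varepsilon^2\tau_i}-1)$ from the null. Since $m\rho^2\le1/4$,
$$\mathrm{KL}\le m\rho^2\Big(\exp\Big(\frac{nd}m(e^{\varepsilon^2}-1)\Big)-1\Big)\le\frac{e^{2c}-1}4 .$$
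For small $c$, Lemma 2 applies and gives regret $\gtrsim\Delta T\asymp L\sqrt{KTm/d}$. ∎
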